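\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}

\title{A Stable Hair Theorem for Transformers:\\ How Exact Normalisation Lets Some Position-Free Networks Keep Their Prompt Forever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A no-hair theorem has hypotheses, and one looks for hair where a hypothesis fails stably. Xiang's no-hair theorem says that a depth-$L$ pre-norm transformer forgets a prompt of length $P$ at the rate $O(P(\log t)^{L-1}/t)$, provided that the inputs of its normalisation layers stay away from zero. We ask whether this proviso can be dropped for generic weights. Like that theorem, we use exact normalisation, with no stabilising constant; our blocks are sequential and have biases. If the continuation is fixed before the weights, the proviso can be dropped: the same rate holds in mean over random biases, and almost every network forgets. If the network samples the continuation itself, it cannot. At every depth, when the vocabulary is larger than the width $d$ and the first block has no positional encoding, there is an \emph{open set} of weights on which the sampled text almost surely drives a normalisation input down to order $1/t$. A change of one prompt token then moves the next-token distribution by a constant at a positive fraction of all later positions. With two single-head position-free blocks and $d+1$ tokens, almost every network in an open set forgets nothing: any prompt marked by a start token can be recovered, with probability one, from a single infinite sample. The construction is a feedback loop in which the generated text screens a charge carried by the prompt.
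\end{abstract}

\section{Introduction}

Two friends have lunch together for years, and whoever is behind pays the bill. The first lunch soon becomes a negligible part of their average spending. Yet it keeps deciding who pays, because the rule looks at the sign of the balance, and following the rule keeps the balance near zero. Nothing here needs tuning: if prices change, the balance still hovers around zero. We show that a transformer can keep such an account with its own output.

\citet{xiang} proves that transformers forget by dilution. A prompt occupies a shrinking share of attention, so two prompts followed by the same $t$ tokens lead to hidden states that differ by $O(P(\log t)^{L-1}/t)$. The one hypothesis that does not follow from the architecture is \emph{non-degeneracy}: the vectors entering the normalisation layers must stay away from zero. Xiang checks it on human-written text, argues that a pre-norm residual stream will not violate it harmfully, and lists the lack of a derivation as a limitation.

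Hand-built networks can violate the hypothesis by exact cancellation, and so escape dilution \citep{chiang,merrill}. But the vanishing of a residual vector is $d$ equations at once, and one expects any perturbation of the weights to destroy it. Our question is therefore the following. Does the no-hair theorem hold without its hypothesis for almost all weights?

The answer depends on who writes the continuation. We first prove that it is yes for any text fixed in advance. We then construct networks that solve the $d$ equations themselves, by choosing their tokens, and go on solving them after every weight has been perturbed. Finally we show that such a network can keep all of its prompt.

\paragraph{How the two answers relate.} They concern the same networks. Along a given corpus, almost every network in our open sets forgets at nearly the rate $1/t$. Along its own samples it does not forget. Teacher forcing on external text, which is how forgetting is measured in \citet{xiang}, can therefore miss permanent memory.

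\paragraph{Contributions.} The results are for the architecture of Section~\ref{sec:setup}, with width $d\ge2$, vocabulary size $V$ and, unless stated otherwise, exact normalisation.
\begin{enumerate}
\item \textbf{No hair on fixed text.} With random output biases, Xiang's rate holds without non-degeneracy in every moment of order below $d$. For fixed prompts and continuation, almost every network has offset at most $t^{-1+1/d+o(1)}$ (Theorem~\ref{thm:fixed}).
\item \textbf{Stable hair on sampled text.} Let $V>d$ and let the first block have no positional encoding. On an open set of weights, a one-token change of the prompt almost surely has a constant effect at a positive fraction of positions (Theorem~\ref{thm:hair}). The two laws of the future text are mutually singular after any shared history (Corollary~\ref{cor:singular}).
\item \textbf{The whole prompt can survive.} With two single-head position-free blocks and $V=d+1$, for almost every network in an open set, the infinite sampled text determines the prompt among all prompts that begin with a start token and do not repeat it (Theorem~\ref{thm:all}).
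\item \textbf{The role of the restrictions.} For one position-free block, $V>d$ is necessary. With rotary encoding, forgetting still fails on an open set, along a continuation chosen from the weights. With a small stabiliser $\varepsilon$, the constant effect lasts, in expectation, for order $1/\varepsilon$ tokens (Section~\ref{sec:restrictions}).
\end{enumerate}

\section{Related work}

\paragraph{Where this paper sits.} One line of work bounds the influence of a token when normalisation is Lipschitz. Another exploits its singularity with exactly tuned weights. To our knowledge, it has not been shown before that the singularity is reached, and forgetting fails, on an open set of weights.

\paragraph{Dilution.} \citet{hahn} shows that bounded logits dilute the influence of a single token. For causal networks, \citet{chowdhury} derives the logarithmic factors produced by repeated averaging, and \citet{qiao} give a sensitivity bound with a matching uniform-attention example. Theorem~\ref{thm:fixed} uses the recursion of \citet{xiang}, with the hypothesis replaced by a random perturbation in the manner of smoothed analysis \citep{spielman}.

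\paragraph{Singular normalisation.} \citet{chiang} use exact layer normalisation to amplify a vanishing signal, and \citet{merrill} use it to compare counts exactly. The idea that normalisation can undo dilution is theirs. \citet{rofin} prove that high average sensitivity requires such amplification, and that it makes a network brittle in parameter space. Their inputs are uniformly distributed. Ours are generated by the network and move with its weights, so there is no conflict.

\paragraph{Long generation.} \citet{blumer} describe sampled text by a limiting differential equation, assuming that normalisation is Lipschitz on the reachable states. There a prompt can bias the choice between several limits. The memory studied here is stronger: it remains after conditioning on the text so far, and it permits decoding without error.

\paragraph{Borrowed tools.} Holding a system on a discontinuity by feedback is sliding-mode control \citep{utkin}. We analyse it with a drift argument in the style of \citet{foster}, and deduce singularity by the Hellinger method of \citet{kakutani}. \citet{nikolaou} use analyticity in the weights to show that exact hidden states generically determine the prompt. We use the same device in Theorem~\ref{thm:all}, where the observer sees only sampled tokens.

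\section{Setup}\label{sec:setup}

\subsection{Architecture}

Let $N(h)=h/\|h\|$ for $h\in\R^d\setminus\{0\}$, and $N(0)=0$. This is RMSNorm as defined in \citet{xiang}, with the gain absorbed into adjacent matrices. For $h\ne0$,
\begin{equation}\label{eq:N}
\|N(h)-N(h')\|\le2\|h-h'\|/\|h\|.
\end{equation}
On a text $y_1,y_2,\dots$ the network starts from the embeddings $h_0(n)=e_{y_n}$ and computes, for $l=1,\dots,L$,
\begin{align*}
g_l(n)&=h_{l-1}(n)+b_l+\sum_{\text{heads}}\sum_{j\le n}a_{nj}\,W_OW_VN(h_{l-1}(j)),\\
h_l(n)&=g_l(n)+M_l\big(N(g_l(n))\big),\qquad M_l(u)=W_2\,\sigma(W_1u+b_l')+b_l''.
\end{align*}
Each block and head has its own matrices. The weights $a_{nj}$ are the softmax over $j\le n$ of $\langle W_QN(h_{l-1}(n)),R_{j-n}W_KN(h_{l-1}(j))\rangle$. Here $R_{j-n}$ is either a rotary matrix or the identity; in the second case the block is \emph{position-free}. The next token is drawn from $\operatorname{softmax}(W_UN(h_L(n)))$. We call $b_l,b_l''$ the \emph{output biases}.

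Throughout, $d\ge2$, the heads of a block have total dimension at least $d$, and each MLP has at least $d$ hidden units. The activation $\sigma$ is locally Lipschitz, and is analytic near some point $s_0$ with $\sigma'(s_0)\ne0$; ReLU, GELU and SiLU qualify. The \emph{weights} are all embeddings, matrices and biases, with no tying. ``Open'' and ``almost every'' refer to this Euclidean space.

LayerNorm first projects onto the hyperplane of mean-zero vectors. The projected stream is a network of the above form and of width $d-1$, whose weights are a surjective linear function of the original ones. All results therefore apply to it with $d-1$ in place of $d$.

\subsection{What to compare}

Two prompts $x,x'$ are followed by the same continuation.

\begin{definition}[Offsets]
The offset $\delta_L(t)$ is the distance between the states $h_L$ of the two runs at the $t$-th continuation token. We write $\TV(t)$ for the total-variation distance between their next-token distributions there.
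\end{definition}

Let $P$ bound the lengths of the prompts. Theorem~1 and Corollary~1 of \citet{xiang} state that if every normalisation input, other than the embeddings, has norm at least some $r>0$ in both runs, then
\begin{equation}\label{eq:xiang}
\delta_L(t)+\TV(t)\le C\,P\,(1+\ln t)^{L-1}/t,
\end{equation}
where $C$ depends on the weights and on $r$.

A \emph{fixed} continuation is chosen before the weights. A \emph{sampled} continuation has the law $\Pr_x$ of the infinite text that the network generates from $x$. The lower density of a set $A$ of integers is $\liminf_T|A\cap[1,T]|/T$.

\section{A no-hair theorem for fixed text}

Number the attention and MLP sublayers $i=1,\dots,2L$. Let $f_i(t),f_i'(t)$ be the two residual streams after sublayer $i$ at continuation time $t$. Put $\Delta_i=\|f_i-f_i'\|$ and $\widehat\Delta_i=\|N(f_i)-N(f_i')\|$, so that $\Delta_0=\widehat\Delta_0=0$. The next lemma is Xiang's recursion, stopped before non-degeneracy is used.

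\begin{lemma}[One sublayer]\label{lem:rec}
For an attention sublayer,
\[
\Delta_i(t)\le\Delta_{i-1}(t)+C\Big(\widehat\Delta_{i-1}(t)+\frac1t\sum_{s\le t}\widehat\Delta_{i-1}(s)+\frac Pt\Big).
\]
For an MLP sublayer, $\Delta_i(t)\le\Delta_{i-1}(t)+C\widehat\Delta_{i-1}(t)$. Also $\TV(t)\le C\widehat\Delta_{2L}(t)$. The constant does not depend on the text or on the output biases.
\end{lemma}
\begin{proof}
Logits, values and MLPs are Lipschitz functions of the normalised inputs, which lie in the unit ball. This gives the last two claims, and shows that logits and values are bounded. Deleting the prompt keys thus changes the output of a head by $O(P/t)$ in either run. What remains is a softmax over the same $t$ keys at the same relative positions. Along the segment joining the two logit vectors all weights are $O(1/t)$, so the derivative of the output in any one logit or value is $O(1/t)$. The logit and the value of key $s$ differ between the runs by $O(\widehat\Delta_{i-1}(t)+\widehat\Delta_{i-1}(s))$. Sum over keys and heads.
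\end{proof}

\begin{theorem}[No hair on fixed text]\label{thm:fixed}
Let the blocks be rotary or position-free. Fix two prompts of length at most $P$, an infinite continuation, and all weights except the $2L$ output biases. Draw these independently from laws with bounded densities. For $1\le q<d$,
\[
\big(\E\,[\delta_L(t)+\TV(t)]^q\big)^{1/q}\le C\,P\,(1+\ln t)^{L-1}/t,
\]
with $C$ independent of $t$, the prompts and the continuation. Consequently, for fixed prompts and continuation, almost every network satisfies $\delta_L(t)+\TV(t)\le t^{-1+1/d+o(1)}$.
\end{theorem}
\begin{proof}
Let $b$ be the output bias of sublayer $i$. Both $f_i(t)-b$ and $\Delta_i(t)$ depend only on earlier biases. Since $b$ has a bounded density and $q<d$, we have $\sup_z\E\|z+b\|^{-q}<\infty$. Conditioning on the earlier biases in \eqref{eq:N} gives
\[
\|\widehat\Delta_i(t)\|_{L^q}\le C\,\|\Delta_i(t)\|_{L^q}.
\]
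Now take $L^q$ norms in Lemma~\ref{lem:rec}. The first attention sublayer gives $O(P/t)$. Each MLP costs a constant factor. Each later attention sublayer costs a factor $O(1+\ln t)$, because $\sum_{s\le t}(1+\ln s)^j/s\le(1+\ln t)^{j+1}$. This proves the moment bound.

Given $\theta>0$, choose $q<d$ with $q(1/d+\theta)>1$. By Markov's inequality, the probabilities that $\delta_L(t)+\TV(t)>t^{-1+1/d+\theta}$ are summable. Apply Borel--Cantelli with Gaussian biases, and then Fubini's theorem in the other weights.
\end{proof}

The proof needs the text to stay put while a bias moves. We now build a network whose text moves so as to cancel the bias.

\section{Mechanism: a charge and its screening}\label{sec:mech}

Let $V>d$. We make the post-attention residual $g_k$ of one block degenerate, where $k\in\{1,2\}$, $k\le L$, and blocks $1,\dots,k$ are position-free. One token, written $\star$, will read the direction of a running sum. The network answers with a token that pushes the sum back towards zero, and then returns to $\star$.

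\subsection{The open set}

Fix $\gamma\le1/(100d)$, sufficiently small in terms of $d$. Let $w_0,\dots,w_d$ be the unit vertices of a regular simplex centred at $0$. Then $\langle w_i,w_j\rangle=-1/d$ for $i\ne j$. The inradius is $1/d$, so $\min_i\langle w_i,u\rangle\le-1/d$ for every unit vector $u$. Put
\[
v_0^\circ=w_0,\qquad v_i^\circ=w_i-w_0\quad(1\le i\le d),\qquad u_i^\circ=N(v_i^\circ)\quad(0\le i\le d).
\]
Each of the families $(v_i^\circ)$ and $(u_i^\circ)$ is affinely independent. Indeed, its members with $i\ge1$ are linearly independent and have a common negative inner product with $w_0$. Let $\mathcal A$ be the invertible affine map with $\mathcal Au_i^\circ=v_i^\circ$. We record that
\begin{equation}\label{eq:balance}
\sum_ip_i^\circ v_i^\circ=0\qquad\text{for}\qquad p^\circ=\frac{(d+1,1,\dots,1)}{2d+1}.
\end{equation}

\paragraph{Unembedding.} Give each token $c$ a type $\tau(c)\in\{0,\dots,d\}$, so that all types occur and $\star$ is the only token of type $0$. Let row $c$ of $W_U$ be $-\beta w_{\tau(c)}$, and write $\pi_u=\operatorname{softmax}(W_Uu)$. Fix $\beta$ so large that
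\begin{equation}\label{eq:pi}
\pi_{u_i^\circ}(\star)\ge1-\frac\gamma2\quad(i\ge1),\qquad
\sum_c\pi_u(c)\langle w_{\tau(c)},u\rangle\le-\frac1d+\frac\gamma2\quad(\|u\|=1).
\end{equation}
The first condition can be met because $\star$ has the only positive logit at $u_i^\circ$. The second can be met because the sum exceeds $\min_i\langle w_i,u\rangle$ by at most $(\ln V)/\beta$. The rows of $W_U$ affinely span $\R^d$, so $u\mapsto\pi_u$ is injective.

\paragraph{Embeddings.} Choose distinct unit vectors $u_c$ close to $u^\circ_{\tau(c)}$, taking $u_c=u^\circ_{\tau(c)}$ if $V=d+1$. Put $v(c)=\mathcal Au_c$; these vectors are distinct. Let $e_\star=u_\star$, and $e_c=\Lambda u_c$ for $c\ne\star$. We take the $u_c$ close enough and $\Lambda\ge10$ large enough that $\|v(c)-v^\circ_{\tau(c)}\|\le\gamma$ and
\begin{equation}\label{eq:return}
\pi_{N(e_c+z)}(\star)\ge1-\tfrac34\gamma\qquad(c\ne\star,\ \|z\|\le5).
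\end{equation}

\paragraph{Attention.} If $k=2$, block $1$ has zero matrices, zero output biases and hidden biases $s_0$. In block $k$ take $W_Q=W_K=0$, and choose the other attention weights so that $b_k+\sum_{\text{heads}}W_OW_Vu=\mathcal Au-e_\star$. With these \emph{reference weights},
\begin{equation}\label{eq:ref}
g_k(n)=e_{y_n}-e_\star+\frac1n\sum_{j\le n}v(y_j).
\end{equation}

\paragraph{Perturbation.} For $\eta>0$, let $\mathcal U_k$ be a non-empty open set of weights on which:
\begin{itemize}
\item all weights specified above are within $\eta$ of their reference values;
\item $M_k$ is within $\eta$ of the identity in $C^1$ on the unit ball;
\item the sublayers after block $k$ add vectors of total norm less than $\eta$, on every text.
\end{itemize}
For the second condition, use $d$ hidden units with $W_1=\lambda I$, $W_2=I/(\lambda\sigma'(s_0))$, all hidden biases $s_0$, and $b_k''=-W_2\sigma(b_k')$. This map tends to the identity in $C^1$ as $\lambda\to0$, and we take a small neighbourhood of one such choice. The third condition holds when all later weights are near zero.

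We choose $\eta$ last and sufficiently small. Constants in $O(\eta)$ depend on the architecture and the reference weights, but not on $\eta$ or the text. On $\mathcal U_k$ we have $h_L=g_k+N(g_k)+O(\eta)$. Hence, whenever $g_k(n)\ne0$,
\begin{equation}\label{eq:read}
\|h_L(n)\|\ge\tfrac12,\qquad N(h_L(n))=N(g_k(n))+O(\eta),
\end{equation}
and the next-token law is within $O(\eta)$ of $\pi_{N(g_k(n))}$.

\subsection{The charge}

Let $p_j$ be the vector of token frequencies in $y_1,\dots,y_j$, and let $z_j=(y_j,p_j)$. The state entering block $k$ at position $j$ is a function $\phi(z_j)$. For $k=1$ it is the embedding. For $k=2$ this holds because block $1$ is position-free. In both cases $\phi(c,p)$ is analytic in $p$ and the weights, and is $O(\eta)$-close to the reference embedding of $c$, in $C^1$ as a function of $p$. Put $\psi=N\circ\phi$. For a probability measure $\mu$ on pairs $z$, define
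\[
G(p,\mu)=\phi(\star,p)+b_k+\sum_{\text{heads}}\frac{\int E(z;p)\,W_OW_V\psi(z)\,d\mu(z)}{\int E(z;p)\,d\mu(z)},
\qquad E(z;p)=e^{\langle W_Q\psi(\star,p),\,W_K\psi(z)\rangle}.
\]

\begin{definition}[Charge]
The charge of $y_1,\dots,y_n$ is $S_n=n\,G(p_n,\mu_n)$, where $\mu_n$ is the empirical measure of $z_1,\dots,z_n$. We set $S_0=0$.
\end{definition}

Thus $g_k(n)=S_n/n$ exactly whenever $y_n=\star$, for the perturbed weights as well as the reference ones.

\begin{lemma}[One step]\label{lem:step}
For every network in $\mathcal U_k$ and every text:
\begin{enumerate}
\item[(a)] $\|S_{n+1}-S_n-v^\circ_{\tau(y_{n+1})}\|\le2\gamma$.
\item[(b)] If $k=1$, replacing one token $c$ among $y_1,\dots,y_n$ by $c'$ changes $S_n$ by $v(c')-v(c)+O(\eta)$.
\item[(c)] If $y_n\ne\star$, the next token is $\star$ with probability at least $1-\gamma$.
\item[(d)] If $y_n=\star$ and $S_n\ne0$, the conditional mean of $\langle w_{\tau(y_{n+1})},N(S_n)\rangle$ is at most $-1/d+\gamma$.
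\item[(e)] Every token has conditional probability at least some $\rho>0$ that does not depend on $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
At the reference weights, $G$ equals $G^\circ(\mu)=\int v(c)\,d\mu(c,p')$. For one head, write $o(z)=W_OW_V\psi(z)$, and let $o^\circ$ be its reference value. The contribution of this head to $G-G^\circ$ is
\begin{equation}\label{eq:error}
\frac{\int(Eo-o^\circ)\,d\mu-\int o^\circ\,d\mu\int(E-1)\,d\mu}{\int E\,d\mu}.
\end{equation}
The functions $E-1$, $\partial_pE$ and $o-o^\circ$ are uniformly $O(\eta)$. Hence $G-G^\circ$ is $O(\eta)$, and is $O(\eta)$-Lipschitz in $p$ and in $\mu$ for the total-variation distance. Appending a token moves $p_n$ and $\mu_n$ by $O(1/n)$, so it changes
\[
S_n-\sum_{j\le n}v(y_j)=n\,(G-G^\circ)(p_n,\mu_n)
\]
by $O(\eta)$. This gives (a). If $k=1$, then $G$ depends only on the token frequencies, which a replacement moves by $O(1/n)$. This gives (b).

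Equation \eqref{eq:ref} holds on $\mathcal U_k$ up to $O(\eta)$, so (c) follows from \eqref{eq:return} and \eqref{eq:read}. Part (d) follows from \eqref{eq:pi} and \eqref{eq:read}. Part (e) holds because the output logits are bounded.
\end{proof}

\subsection{Screening}

Let $m=\lceil\gamma^{-2}\rceil$. For $i=0,1$, define the random sets
\[
\mathcal T_i=\{n:\ y_n=\star,\ \|S_n-mw_i\|\le m/40\}.
\]

\begin{lemma}[Screening]\label{lem:screen}
For every network in $\mathcal U_k$ and every prompt $x$, $\Pr_x$-almost surely $S_n=o(n)$, and each of $\mathcal T_0,\mathcal T_1$ has lower density at least $\rho^{2m}/(12d)$.
\end{lemma}
\begin{proof}
We count the expected return to $\star$ in advance, by setting
\[
Z_n=S_n+w_0\one[y_n\ne\star],\qquad U_n=\|Z_n\|+\tfrac1{2d}\one[y_n\ne\star].
\]
Let $\mathcal R=\{n:y_n=\star,\ \|S_n\|\le1/\gamma\}$. By Lemma~\ref{lem:step}(a), $U_n$ has bounded increments. We bound their conditional mean, the drift.

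Suppose $y_n\ne\star$. Then $\|Z_{n+1}-Z_n\|$ is at most $2\gamma$ if $y_{n+1}=\star$, and at most $2+2\gamma$ otherwise. By Lemma~\ref{lem:step}(c), the drift is at most $4\gamma-(1-\gamma)/(2d)\le-1/(4d)$.

Suppose $y_n=\star$. Whichever token follows, $Z_{n+1}-Z_n$ is within $2\gamma$ of $w_{\tau(y_{n+1})}$, so the drift is at most $2$. If also $n\notin\mathcal R$, use Lemma~\ref{lem:step}(d) and the inequality
\[
\|Z+D\|\le\|Z\|+\langle N(Z),D\rangle+\frac{\|D\|^2}{2\|Z\|}.
\]
The drift is then at most $(-1/d+3\gamma)+2\gamma+1/(2d)\le-1/(4d)$.

Let $P$ be the length of $x$. We have shown that
\begin{equation}\label{eq:drift}
0\le U_n\le U_P-\frac{n-P}{4d}+3\,|\mathcal R\cap[P,n)|+B_n,
\end{equation}
where $B_n$, the martingale part of $U_n-U_P$, has bounded increments. Almost surely $\max_{j\le n}|B_j|=o(n)$. Hence $\mathcal R$ has lower density at least $1/(12d)$. If $j$ is the last element of $\mathcal R$ before $n$, the same drift bounds give $U_n\le1/\gamma+2+B_n-B_j$, so $S_n=o(n)$.

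Finally, let $c$ be a token of type $1$. If $n\in\mathcal R$ is followed by the word $\star^m$, then $n+m\in\mathcal T_0$. If it is followed by $(c\,\star)^m$, then $n+2m\in\mathcal T_1$. Both claims follow from Lemma~\ref{lem:step}(a), since $1/\gamma+4\gamma m\le5\gamma m\le m/40$. Each word has conditional probability at least $\rho^{2m}$. For either word, take the indicator that $n\in\mathcal R$ and the word follows, and subtract its conditional mean at time $n$. Along each residue class of $n$ modulo $2m$ these are bounded martingale differences, so their averages tend to zero almost surely. This gives the stated densities.
\end{proof}

At these times the charge is bounded, so a bounded change of charge can turn it through a fixed angle. Having two sets lets us avoid changes parallel to the charge.

\begin{lemma}[Turning]\label{lem:turn}
For each unit vector $u$ there is $i\in\{0,1\}$ with the following property. If $0<\|X\|\le2m$, the angle between $X$ and $w_i$ is at most $5^\circ$, and the angle between $D\neq0$ and $u$ is at most $10^\circ$, then
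\[
\|N(X+D)-N(X)\|\ge\frac{\|D\|}{4(2m+\|D\|)}.
\]
The conditions on $X$ hold for $X=S_n$ with $n\in\mathcal T_i$.
\end{lemma}
\begin{proof}
The lines of $w_0$ and $w_1$ meet at the angle $\arccos(1/d)\ge60^\circ$. One of them is therefore at least $30^\circ$ from the line of $u$; this defines $i$. The lines of $X$ and $D$ are then at least $15^\circ$ apart. So the component of $X+D$ orthogonal to $X$ has norm at least $\|D\|/4$. Divide by $\|X+D\|$. The last claim follows from $\arcsin(1/40)<5^\circ$.
\end{proof}

\section{A stable hair theorem}

\begin{theorem}[Stable hair]\label{thm:hair}
Let $V>d\ge2$ and $L\ge1$. Let normalisation be exact and the first block position-free. There are a non-empty open set of weights and a constant $\kappa>0$ with the following property. For every network in the set, and any prompts $x,x'$ of a common length $P$ that differ in exactly one token, $\Pr_x$-almost surely the times $t$ at which
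\[
\delta_L(t)\ge\kappa,\qquad\TV(t)\ge\kappa,\qquad\|g_1(P+t)\|\le\frac1{\kappa t}
\]
have lower density at least $\kappa$.
\end{theorem}
\begin{proof}
Take the set $\mathcal U_1$. Suppose that $x'$ has $c'$ where $x$ has $c$. By Lemma~\ref{lem:step}(b), at every $n>P$ the charges of the two runs satisfy
\[
S_n'-S_n=v(c')-v(c)+O(\eta).
\]
The finitely many vectors $v(c)$ are distinct and were fixed before $\eta$. So Lemma~\ref{lem:turn} applies with $u=N(v(c')-v(c))$. It gives an index $i$, and a constant $\kappa_1>0$ independent of $\eta$ and the prompts, such that
\[
\|N(g_1'(n))-N(g_1(n))\|=\|N(S_n')-N(S_n)\|\ge\kappa_1\qquad(n\in\mathcal T_i,\ n>P).
\]
Both charges have norm at least $m/2$ at these times. By \eqref{eq:read}, the normalised final states differ by at least $\kappa_1/2$, and \eqref{eq:N} gives $\delta_L\ge\kappa_1/8$. The map $u\mapsto\pi_u$ is continuous and injective on the unit sphere. It therefore sends points at distance at least $\kappa_1$ to laws at distance at least some $\kappa_2>0$, and $\TV\ge\kappa_2-O(\eta)$. Finally, $\|g_1(n)\|=\|S_n\|/n\le2m/n$. Lemma~\ref{lem:screen} gives the density.
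\end{proof}

Both offsets are bounded for any fixed network, so a constant is the largest possible order. In particular no version of \eqref{eq:xiang} with a slower rate holds for almost all weights along sampled text. \citet{xiang} also leaves undecided whether a prompt can have a cumulative influence that does not pass through the text. Once non-degeneracy is dropped it can, and the influence is total.

\begin{corollary}[A shared history does not erase the prompt]\label{cor:singular}
In Theorem~\ref{thm:hair}, the laws $\Pr_x$ and $\Pr_{x'}$ are mutually singular. They remain so after both are conditioned on any common finite continuation.
\end{corollary}
\begin{proof}
Let $\pi_s,\pi_s'$ be the two next-token laws after $s$ continuation tokens. Let $\ell_t$ be the likelihood ratio of $\Pr_{x'}$ to $\Pr_x$ for the first $t$ tokens. The affinity $A_s=\sum_c\sqrt{\pi_s(c)\pi_s'(c)}$ is at most $1-\TV(s)^2/2$. Under $\Pr_x$, the process $\sqrt{\ell_t}/\prod_{s<t}A_s$ is a non-negative martingale, hence almost surely bounded. Since $\sum_s\TV(s)^2=\infty$, we get $\ell_t\to0$ almost surely. Under $\Pr_{x'}$, the process $1/\ell_t$ is a non-negative martingale, so the event $\ell_t\to0$ has probability zero. Every finite continuation has positive probability under both laws, so the same event separates the conditioned laws.
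\end{proof}

\begin{remark}[Contrast with non-degenerate networks]
Suppose that \eqref{eq:xiang} holds on every text. Token probabilities are bounded below, so the relative entropy at step $t$ is $O(\TV(t)^2)$, which is summable. The laws $\Pr_x$ and $\Pr_{x'}$ then have the same null sets, and no observer can tell two prompts apart without error.
\end{remark}

\begin{remark}[Physics analogy]
With one head and $k=1$, clearing the softmax denominator turns $S_n$ into a sum of fixed vectors, one per token. The prompt's part of this sum is conserved exactly. By Lemma~\ref{lem:screen}, the generated text acquires the opposite charge, up to a bounded error, at a positive fraction of times. Attention divides the total by a quantity of order $n$, and normalisation undoes the division.
\end{remark}

\section{Exterior: the whole prompt can survive}

One position-free block sees only the token counts of a prompt. We now put the degeneracy in the second block, where the charge also records their order. Fix a start token, and call a prompt \emph{marked} if it begins with this token and does not contain it again.

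\begin{theorem}[Nothing is forgotten]\label{thm:all}
Let $V=d+1\ge3$ and $L=2$, with exact normalisation and one position-free head per block. There is a non-empty open set of weights in which almost every network has the following properties.
\begin{enumerate}
\item[(a)] For any distinct marked prompts $x,x'$, of any lengths, there is $\kappa>0$ such that $\Pr_x$-almost surely $\delta_L(t)\ge\kappa$ and $\TV(t)\ge\kappa$ on a set of positive lower density.
\item[(b)] There is a measurable function of the infinite generated text that equals $x$ with $\Pr_x$-probability one, for every marked prompt $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the set $\mathcal U_2$. Write $W=W_OW_V$ for block $2$, and clear the denominator of the charge:
\[
F(z;p)=E(z;p)\big(\phi(\star,p)+b_2+W\psi(z)\big),\qquad Y_n=\sum_{j\le n}F(z_j;p_n).
\]
Then $Y_n$ is $S_n$ times a scalar $1+O(\eta)$. Also $F(c,p';p)=v(c)+O(\eta)$, and its derivatives in $p'$ and $p$ are $O(\eta)$.

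\emph{Step 1: the frequencies converge.} The map $p\mapsto\sum_cp(c)F(c,p;p)$ is $O(\eta)$-close in $C^1$ to $p\mapsto\sum_cp(c)v(c)$. Since $V=d+1$, the latter is an affine bijection from the affine hull of the simplex to $\R^d$. By \eqref{eq:balance} its zero is interior. So there is an interior point $p^*$, depending on the weights, with
\begin{equation}\label{eq:star}
\sum_cp^*(c)F(c,p^*;p^*)=0.
\end{equation}
Replacing $p_j$ and $p_n$ by $p^*$ inside $F$ gives
\[
\frac{Y_n}n=\sum_c(p_n-p^*)(c)\,F(c,p^*;p^*)+O(\eta)\Big(\|p_n-p^*\|+\frac1n\sum_{j\le n}\|p_j-p^*\|\Big).
\]
The first term has norm at least a fixed multiple of $\|p_n-p^*\|$. By Lemma~\ref{lem:screen}, $Y_n/n\to0$ almost surely. Thus $\limsup\|p_n-p^*\|$ is at most $O(\eta)$ times itself, and $p_n\to p^*$.

\emph{Step 2: the difference of the charges.} Let $x,x'$ have lengths $P,P'$ and token-count vectors $\nu,\nu'$. Primes refer to the run with prompt $x'$. Put $D_t=Y'_{P'+t}-Y_{P+t}$. At continuation time $s$,
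\[
p'_{P'+s}-p_{P+s}=\frac{\nu'-\nu-(P'-P)\,p_{P+s}}{P'+s}=\frac{\zeta+o(1)}s,\qquad\zeta=\nu'-\nu-(P'-P)\,p^*.
\]
The prompt positions contribute $O(1)$ to $D_t$. Changing the last argument of $F$ from $p'_{P'+t}$ to $p_{P+t}$ costs $t\cdot O(1/t)$. In what remains, continuation position $s$ contributes
\[
\frac1s\big(J_{y_{P+s}}\zeta+o(1)\big),\qquad J_c=\partial_{p'}F(c,p';p^*)\big|_{p'=p^*},
\]
where the error tends to zero as $s\to\infty$, uniformly in $t\ge s$. The frequencies converge to $p^*$, so summation by parts gives
\begin{equation}\label{eq:log}
D_t=(J\zeta+o(1))\ln t,\qquad J=\sum_cp^*(c)J_c.
\end{equation}
Here $J$ maps the $d$-dimensional space of vectors with coordinate sum zero to $\R^d$.

If $\nu=\nu'$, the two runs have the same frequencies throughout the continuation. Only the prompt positions contribute, and
\begin{equation}\label{eq:const}
D_t\to D_\infty=\sum_z\chi(z)F(z;p^*),
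\end{equation}
where $\chi(z)$ is the number of occurrences of $z$ in $z_1',\dots,z_P'$ minus the number in $z_1,\dots,z_P$. In a marked prompt the start token has frequency $1/j$ at position $j$, so $z_j$ determines both $j$ and the token there. Hence $\chi\ne0$ when $x\ne x'$.

\emph{Step 3: the leading terms are generically non-zero.} We claim that for almost every network in $\mathcal U_2$, the point $p^*$ is not rational, $J$ is invertible, and $D_\infty\ne0$ for all distinct marked prompts with equal counts.

Equation \eqref{eq:star} can be solved for the bias. With $\xi=W_K^\top W_Q\psi(\star,p^*)$, it reads
\begin{equation}\label{eq:bias}
b_2=-\phi(\star,p^*)-W\bar\psi,\qquad
\bar\psi=\frac{\sum_cp^*(c)\,e^{\langle\xi,\psi(c,p^*)\rangle}\psi(c,p^*)}{\sum_cp^*(c)\,e^{\langle\xi,\psi(c,p^*)\rangle}}.
\end{equation}
We use $p^*$ as a parameter in place of $b_2$. Both have dimension $d$, and the smooth substitution \eqref{eq:bias} sends null sets to null sets. So it suffices to prove the claim for almost all values of the new parameters. Rational $p^*$ form a null set. In the new parameters,
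\[
F(z;p^*)=e^{\langle\xi,\psi(z)\rangle}\,W\big(\psi(z)-\bar\psi\big).
\]
Thus $\det J$ and each $D_\infty$ are analytic on a connected domain: $p^*$ ranges over the open simplex, the embeddings and block $1$ stay near their reference values, and the four attention matrices of block $2$ are arbitrary. An analytic function that is not identically zero vanishes only on a null set. There are countably many pairs of prompts, so it remains to find one non-zero value of each function.

Take the reference embeddings, $W=I$ and a non-rational $p^*$. Let block $1$ have its reference weights, except that its value-output matrix is a small matrix $A$. Then
\[
\phi(c,p)=e_c+A\,u(p),\qquad u(p)=\sum_{c'}p(c')u_{c'}.
\]
By affine independence, the linear map $u(\cdot)$ is bijective on vectors with coordinate sum zero. The vector $\xi$ can be chosen freely through $W_Q$ and $W_K$.

For $J$, take $\xi=0$ and $A=\lambda I$. Then
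\[
J\zeta=\lambda\sum_cp^*(c)\,\frac{I-u_cu_c^\top}{\|e_c\|}\;u(\zeta)+O(\lambda^2\|\zeta\|).
\]
The matrix in this formula is positive definite, because the $u_c$ are not all parallel. So $J$ is invertible for small $\lambda\ne0$.

For $D_\infty$, consider the finite set consisting of the support of $\chi$ and the pairs $(c,p^*)$. These two parts are disjoint, since $p^*$ is not rational. We can choose a small $A$ that makes $\psi$ injective on this set. Indeed, pairs with different tokens are separated for all small $A$. For $p\ne p'$, the exterior product $\phi(c,p)\wedge\phi(c,p')$ is a polynomial in $A$ with the non-zero linear term $e_c\wedge A\,u(p'-p)$, so it is non-zero for almost every $A$. Now pick $z_0$ with $\chi(z_0)\ne0$, put $\xi=R\,\psi(z_0)$, and let $R\to\infty$. Since the $\psi(z)$ are distinct unit vectors,
\[
e^{-R}\langle D_\infty,\psi(z_0)\rangle=\chi(z_0)\big(1-\langle\bar\psi,\psi(z_0)\rangle\big)+o(1).
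\]
Moreover $\langle\bar\psi,\psi(z_0)\rangle\le\max_c\langle\psi(c,p^*),\psi(z_0)\rangle<1$. So $D_\infty\ne0$ for large $R$, and the claim follows.

\emph{Step 4: conclusion.} Fix a network as in Step 3. If $\nu\ne\nu'$, then $\zeta\ne0$: this is clear when $P=P'$, and otherwise holds because $p^*$ is not rational. By \eqref{eq:log} or \eqref{eq:const}, for any distinct marked prompts $N(D_t)$ almost surely converges to a deterministic unit vector, and $\|D_t\|$ has a deterministic limit in $(0,\infty]$. Apply Lemma~\ref{lem:turn} with $X=Y_{P+t}$. For one index $i$ and all large $P+t\in\mathcal T_i$, the directions of $g_2$ in the two runs are a fixed distance apart.

At these times $Y_{P+t}=O(1)$ and $D_t=O(\ln t)$. So $g_2\to0$, and $h_2=M_2(N(g_2))+o(1)$, in both runs. On the unit sphere $N\circ M_2$ differs from the identity by an $O(\eta)$-Lipschitz map, so it is injective. The rows of the perturbed $W_U$ still affinely span $\R^d$. Hence both $M_2$ and $u\mapsto\operatorname{softmax}(W_UN(M_2(u)))$ are continuous and injective on the sphere. Compactness and Lemma~\ref{lem:screen} give (a).

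For (b), let $\Omega_x$ be the event that the likelihood ratio of $\Pr_{x'}$ to $\Pr_x$ tends to zero for every marked $x'\ne x$. By (a) and the proof of Corollary~\ref{cor:singular}, $\Pr_x(\Omega_x)=1$. These events are pairwise disjoint, and the decoder outputs $x$ on $\Omega_x$.
\end{proof}

\section{The restrictions, and what remains without them}\label{sec:restrictions}

\subsection{Vocabulary size}

\begin{proposition}[The threshold $V>d$ is exact for one block]
If $L=1$, the block is position-free and $V\le d$, then almost every network is non-degenerate uniformly over all texts, and so satisfies \eqref{eq:xiang} for every continuation.
\end{proposition}
\begin{proof}
The vector $g_1(n)-b_1$ is determined by $y_n$ and $p_n$, and is smooth in $p_n$. The simplex has dimension $V-1<d$, so all these vectors lie in a compact null set that does not depend on $b_1$. For almost every $b_1$, the point $-b_1$ is at a positive distance from it. Given such a $b_1$, the vector $h_1(n)-b_1''$ is Lipschitz in $p_n$, and the same argument applies to $b_1''$.
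\end{proof}

\subsection{Rotary encoding}

Theorem~\ref{thm:hair} allows rotary encoding in every block but the first. If the first block is rotary too, we prove less: the order of the quantifiers in Theorem~\ref{thm:fixed} still cannot be reversed.

\begin{proposition}[A continuation chosen from the weights]\label{prop:rope}
Let $V>d$, with exact normalisation and with rotary encoding allowed in all blocks. There are a non-empty open set of weights and $\kappa>0$ such that, for every network in the set and any two prompts of equal length that differ in one token, some continuation has $\delta_L(t)\ge\kappa$ and $\TV(t)\ge\kappa$ for infinitely many $t$.
\end{proposition}
\begin{proof}
Use the weights $\mathcal U_1$. For a text $y$ of length $n$ ending in $\star$, put $S(y)=n\,g_1(n)$. Formula \eqref{eq:error} applies with $\mu$ the empirical measure of the pairs $(y_j,j-n)$. Hence $S(y)=\sum_jv(y_j)+O(\eta n)$, and Lemma~\ref{lem:step}(b) holds for replacements before the last position. By the proof of Theorem~\ref{thm:hair}, it suffices to show that any finite prefix extends to a text $y$ with $\|S(y)-mw_i\|\le m/40$, for a given $i$. We can then repeat the extension indefinitely.

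Take $n$ large, and choose the free tokens to minimise $\|X\|$, where $X=S(y)-mw_i$. The type frequencies \eqref{eq:balance} give $\|X\|\le3\gamma n$. So the minimiser satisfies $\|\sum_jv^\circ_{\tau(y_j)}\|\le6\gamma n$. For $\gamma$ small, its type frequencies are close to $p^\circ$, and every type occurs among the free tokens.

Let $\omega>0$ be the minimum width of the simplex with vertices $v_i^\circ$, which depends only on $d$. If $X\ne0$ and $\gamma\le\omega/6$, some replacement changes $X$ by a vector $D$ with $\langle D,N(X)\rangle\le-\omega/2$ and $\|D\|\le5$. Minimality gives $\|X\|^2\le\|X\|^2-\omega\|X\|+25$. Thus $\|X\|\le25/\omega$, which is at most $m/40$ for $\gamma$ small.
\end{proof}

\subsection{A stabiliser}

Implementations use $N_\varepsilon(h)=h/\sqrt{\|h\|^2+\varepsilon^2}$. This map is Lipschitz, so Lemma~\ref{lem:rec} restores \eqref{eq:xiang}, with a constant depending on $\varepsilon$. Forgetting can nevertheless be postponed for order $1/\varepsilon$ tokens, on an open set that does not depend on $\varepsilon$.

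\begin{proposition}[A plateau of length $1/\varepsilon$]
In the setting of Theorem~\ref{thm:hair}, replace $N$ by $N_\varepsilon$. The open set and $\kappa>0$ can be chosen so that, whenever $0<\varepsilon\le\kappa$ and $P/\kappa\le T\le1/\varepsilon-P$, the expected number of $t\le T$ with $\delta_L(t)\ge\kappa$ and $\TV(t)\ge\kappa$ is at least $\kappa T$.
\end{proposition}
\begin{proof}
Take $\kappa\le\eta$. The normalised embeddings move by $O(\eta)$, so parts (a), (b) and (e) of Lemma~\ref{lem:step} are unchanged. If $\|g_1\|\ge\varepsilon$, then $N_\varepsilon(g_1)$ is $N(g_1)$ times a scalar in $[1/\sqrt2,1]$. So \eqref{eq:read} still holds there, for $N_\varepsilon(h_L)$ as well as $N(h_L)$. The proofs of Lemma~\ref{lem:screen} and Theorem~\ref{thm:hair} use \eqref{eq:read} only where $y_n\ne\star$ or the charge has norm at least $1$. At these positions $\|g_1(n)\|\ge1/n\ge\varepsilon$.

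Taking expectations in \eqref{eq:drift}, with $U_P=O(P)$, gives
\[
\E\,|\mathcal R\cap[P,P+T-2m)|\ge\frac{T-2m}{12d}-O(P)\ge\frac T{24d}
\]
for $\kappa$ small. Each of these times is followed by the word leading to the required $\mathcal T_i$ with conditional probability at least $\rho^{2m}$.
\end{proof}

\section{Discussion and conclusion}

The non-degeneracy hypothesis of the no-hair theorem can be removed for generic weights when the text is fixed in advance. It cannot be removed for generic weights when the network writes the text, even at the price of an arbitrarily slower rate. The zero of a residual vector has codimension $d$, but a vocabulary of more than $d$ tokens provides enough controls to reach it and stay there.

These results have limits. We prove that the open sets exist, and have no evidence that training finds them. Our constants are very small and have not been optimised. Permanent memory needs exact normalisation, and the decoder of Theorem~\ref{thm:all} knows the weights and reads the whole infinite text.

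The main open question concerns a rotary first block. Its charge is rotated at every step, so Lemma~\ref{lem:step}(a) is no longer available, and Proposition~\ref{prop:rope} says nothing about sampled text. We do not know whether almost every fully rotary network forgets its prompt along its own samples. A second question is whether Theorem~\ref{thm:all} extends to $V>d+1$, where screening no longer determines the token frequencies.

\end{document}
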